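# THE COMPLEXITY OF FRICTIONAL EQUILIBRIUM FOR A SINGLE GRASPED OBJECT

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider one rigid object in space, held by $N$ independent fingers with exact circular friction cones. Suppose that each finger has a semialgebraic law of bounded format and responds to each displacement with a convex set of forces. Then the existence of an equilibrium in a given box can be decided, up to a load tolerance $\varepsilon$, in time polynomial in the input size and $\log(1/\varepsilon)$. For general linearly elastic fingers and an elastically supported object, an equilibrium always exists. We prove that computing one with exponentially small residual is PPAD-complete, for every fixed rational friction coefficient $\mu>0$. The key step is that linear complementarity problems on a box are PPAD-complete for matrices that are diagonal plus rank four.

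**1. Introduction.** A basic task in dextrous hand grasping is to compute contact forces without replacing the friction cones by polyhedra. Buss, Hashimoto and Moore [4] treated it as convex optimization over positive definite matrices. Helmke, Ricardo and Yoshizawa [10] recognized point contacts and soft fingers as instances of positivity in a Euclidean Jordan algebra, and gave a quadratically convergent Newton algorithm in that setting.

These methods select the forces that a hand should apply. They do not tell which forces arise when the object is loaded and the fingers react passively. That question involves all of Coulomb's law, including the rule that friction opposes slip. It leads to the nonconvex problem

$$K\xi=w+\sum_{j=1}^N G_jr_j,\qquad r_j\in\mathcal R_j(\xi).\tag{$*$}$$

Here $\xi\in\mathbb R^6$ is the displacement of the object and $\mathcal R_j(\xi)$ is the set of possible responses of finger $j$. However large $N$ is, the fingers interact only through six numbers.

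For planar grasps with normal springs, Haas-Heger, Papadimitriou, Yannakakis, Iyengar and Ciocarlie [9] solved $(*)$ in polynomial time by enumerating slip states. In space the slip directions vary continuously. The spatial problem has been treated by successively refined relaxations [8], to our knowledge without a polynomial bound.

On the negative side, one elastic contact can have several responses [11], and Baraff [2] proved that frictional consistency of multibody systems at the acceleration level is NP-complete. This does not settle the complexity of instances that are guaranteed to have a solution. PPAD-hardness, the usual notion for such problems, is known for games of constant rank [13] and for anonymous games [6]. In [13], however, the variables also interact through an unrestricted zero-sum game, and in [6] through a whole probability distribution.

We prove two complementary results.

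* If the sets $\mathcal R_j(\xi)$ are convex and semialgebraic of bounded format, then $(*)$ can be solved in a given box, up to a load tolerance $\varepsilon$, in time polynomial in the input size and $\log(1/\varepsilon)$ (Theorem 1). This covers the spatial version of the model in [9], for point contacts and soft fingers. The exponent of the polynomial is large.
* For linearly elastic fingers and positive definite $K$, solving $(*)$ with exponentially small residual is PPAD-complete (Theorem 3). The hard instances have data with polynomially many bits. Their fingers are arbitrarily small perturbations of fingers covered by Theorem 1.

The first result uses the quadratic convergence of Newton's algorithm to keep algebraic degrees small. For the second, a whole circuit is evaluated inside four real signals, in a way that creates no spurious equilibrium.

Section 2 describes the model, and Section 3 contains the algorithm. Relay networks are studied in Section 4 and shown to be hard in Section 5. In Section 6 they are realized by fingers.

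**2. Preliminaries.** At a contact, split the force $r=(r_N,r_T)$ and the relative displacement $u=(u_N,u_T)$ along the unit normal pointing into the object. For a point contact $r_T\in\mathbb R^2$. For a soft finger, $r_T\in\mathbb R^3$ includes a scaled torsional moment. Coulomb's law is

$$r_N\ge0,\quad u_N\ge0,\quad r_Nu_N=0,\quad |r_T|\le\mu r_N,\quad \langle r_T,u_T\rangle=-\mu r_N|u_T|.\tag{1}$$

It says that $(\mu r_N,r_T)$ and $(u_N/\mu+|u_T|,u_T)$ are complementary squares in a Jordan algebra of rank two; see [12] for this conic form.

Let $\Pi(z)$ have normal part $\max(z_N,0)$, and let its tangential part be the projection of $z_T$ onto the ball of radius $\mu\max(z_N,0)$. Then (1) is equivalent to $r=\Pi(r-u)$, see [1]. The law implies $\langle r,u\rangle\le0$ and is invariant under positive scaling of $r$.

DEFINITION 1. *A grasp consists of rational data $K,w,G_1,\dots,G_N$ and response sets $\mathcal R_j(\xi)$. Each relation $r\in\mathcal R_j(\xi)$ is given by a first-order formula over $\mathbb R$ with rational coefficients and of bounded format: the numbers of variables and polynomials, and the degrees, are at most a fixed constant. An equilibrium is a solution of $(*)$.*

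Here $w$ is the load and $K$ is the stiffness of the support, with $K=0$ for a free object. Write $\xi=(d,\omega)$ for translation and rotation. A point contact at $P_j$ has $G_jr=(r,P_j\times r)$ and $G_j^\top\xi=d+\omega\times P_j$.

EXAMPLE 1. In the spatial version of [9], put $u=G_j^\top\xi+u_j^0$, where $u_j^0$ is a preload. A spring gives $r_N=k_j\max(-u_N,0)$, and $r_T$ obeys the last two conditions in (1). The response is a point or a ball, hence convex.

EXAMPLE 2. An *elastic finger* has a symmetric positive definite compliance matrix $W_j$. Its response consists of all $r_j$ that satisfy (1) with

$$u_j=G_j^\top\xi+W_jr_j+u_j^0.\tag{2}$$

If $W_j$ has no normal-tangential coupling, then $r_N$ is determined first, and $r_T$ minimizes a strictly convex function on a ball. The response is then a single point.

EXAMPLE 3. In the coordinates $(r_N,r_1,r_2)$ of a point contact, let

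$$W_0=\begin{bmatrix}\mu^2&-\mu&0\\-\mu&2&0\\0&0&1\end{bmatrix},\qquad \Delta=\mu r_N-r_1 .$$

The relation $u=W_0r-(h,\zeta)$ reads

$$u_N=\mu\Delta-h,\qquad r_T-u_T=\zeta+(\Delta,0).\tag{3}$$

The response is again convex. Indeed, (1) gives $\Delta\ge0$, so $h<0$ forces $r=0$. If $h\ge0$, then $\Delta=h/\mu$, and $r_T$ is the projection of a known vector onto the disc of radius $\mu r_N$. As $r_N$ grows, $r$ follows a segment and then a ray. The function $\mu r_N-r_1$ is linear and nondecreasing on the segment, and strictly increasing on the ray. Its level set is therefore a point or the segment.

All numbers are encoded in binary. For a fixed number of variables, quantifier elimination, the decision of sentences and the enumeration of realizable sign conditions take time polynomial in the number, degrees and bit size of the polynomials [3].

In END-OF-LINE, successor and predecessor circuits describe a loopless directed graph on $\{\pm1\}^l$ with in- and out-degrees at most one. Given a source, one has to find a sink or another source. PPAD consists of the search problems that reduce to this one [15]. It contains the problem of finding a point with small fixed point residual for a self-map of a cube, if the map has Lipschitz constant $2^{\rm poly}$ and can be evaluated to any precision in polynomial time [7], [15].

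**3. Newton's Algorithm and Convex Responses.** The total wrench is a sum of $N$ algebraic functions and can have degree exponential in $N$. We replace these functions by rational ones. The following lemma is a variant of Renegar's doubly logarithmic bound for approximating roots [16].

LEMMA 1. *Fix $q$. Given rational $R\ge1$ and $0<\lambda<1$, one can compute in polynomial time a list of quotients of polynomials in $q+1$ variables with the following property. If $h\in[-R,R]$ is a root of a nonzero real polynomial $Q$ of degree at most $q$, then some quotient is defined at the coefficients of $Q$ and lies within $\lambda$ of $h$.*

*Proof.* We use induction on $q$, with the empty list for constants. Start with $\pm2R$ and the lists for $Q'$ and $Q''$ with parameters $2R$ and $\lambda/4$.

Let $a$ be the point nearest to $h$ among $\pm2R$, the real roots of $Q'$, and the real roots of $Q''$ if $Q''\ne0$. Put $\varrho=|h-a|$. Some listed value $\tilde a$ is within $\lambda/4$ of $a$, and this suffices if $\varrho\le\lambda/2$.

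Otherwise, $|Q'|$ is monotone on $[h-\varrho,h+\varrho]$, hence at most $|Q'(h)|\neq0$ on one half of this interval. By equivalence of norms on polynomials of bounded degree, $|Q''|\le C|Q'(h)|/\varrho$ on the whole interval. So there is a rational $c=c(q)>0$ such that $k$ Newton steps, started within $c\varrho$ of $h$, leave an error of at most $2^{-2^k}\varrho$.

Since $\lambda/4\le|h-\tilde a|\le2\varrho$, one of the points

$$\tilde a\pm(\lambda/4)(1+c/2)^j,\qquad 0\le j\le O(\log(2R/\lambda)),$$

is such a starting point. Append all their $k$-th Newton iterates, with $k=\lceil\log_2\log_2(2R/\lambda)\rceil$. Each step multiplies degrees and bit sizes by at most a constant, so both stay polynomial. □

THEOREM 1. *There is an algorithm which, given a grasp with convex (possibly empty) response sets and rational $R,\varepsilon>0$, does one of the following in polynomial time.*

*(i) It correctly reports that no equilibrium has all its coordinates in $[-R,R]$.*

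*(ii) It returns a point that is within $\varepsilon$, in every coordinate, of an exact equilibrium for some load $w'$ with $|w'-w|\le\varepsilon$.*

*Proof.* For boxes $X,X_1,\dots,X_N$, let $\Gamma$ be the infimum of $|K\xi-w-\sum G_jr_j|$ over $\xi\in X$ and $r_j\in\mathcal R_j(\xi)\cap X_j$. We first compute $\Gamma$ to any accuracy $\lambda$.

Let $X^*$ be the set of $\xi\in X$ for which all the sets $\mathcal R_j(\xi)\cap X_j$ are nonempty. It is described by eliminating quantifiers for each finger separately. If it is empty, then $\Gamma=\infty$. Otherwise, convexity gives

$$\Gamma=\inf_{\xi\in X^*}\sup_{|y|\le1}\Big(\langle y,K\xi-w\rangle-\sum_jh_j(\xi,y)\Big),\qquad h_j(\xi,y)=\sup_{r\in\mathcal R_j(\xi)\cap X_j}\langle y,G_jr\rangle.\tag{4}$$

The graph of $h_j$ has a quantifier-free description of bounded format. Its fibres are single points, so $h_j(\xi,y)$ is a root of a defining polynomial that does not vanish identically at $(\xi,y)$. The box $X_j$ bounds this root. Lemma 1 therefore provides polynomially many rational functions of $(\xi,y)$, one of which is within $\lambda/(2N)$ of $h_j$ at each point.

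Quantifier elimination describes the set on which a given function has this accuracy. Let $\tilde h_j$ take, at each point, the first function that does. Enumerate the realizable sign conditions in $\mathbb R^{12}$ of all the polynomials in these descriptions. On each of them, $\sum\tilde h_j$ is one rational function of polynomial size. Thus (4), with $\tilde h_j$ in place of $h_j$, can be compared with a rational number by deciding a sentence in a fixed number of variables. Binary search gives $\Gamma$ within $\lambda$.

Now start with all sides of the boxes equal to $[-R,R]$. If the estimate exceeds $\lambda$, report (i). Otherwise bisect one side at a time and keep the half with the smaller estimate. Each bisection raises $\Gamma$ by at most $2\lambda$. After a polynomial number $J$ of bisections, all sides are shorter than $\varepsilon$ and $\Gamma\le2(J+1)\lambda$. For $\lambda<\varepsilon/(2J+2)$, the centre of the box satisfies (ii). □

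**4. Relay Networks and Properties.** Put $\rho(t)=\min(1,\max(0,t))$ and $\operatorname{sat}t=\min(1,\max(-1,t))$.

DEFINITION 2. *A relay network is given by rational vectors $c_j\in\mathbb R^4$, affine functions $\ell_j$ on $\mathbb R^4$ and numbers $b_j$. For $x\in[0,1]^N$ put*

$$V=\sum_jc_jx_j,\qquad h_j=\ell_j(V)+b_jx_j .$$

*A solution is an $x$ such that $h_j>0$ implies $x_j=1$, and $h_j<0$ implies $x_j=0$. The network is split if each $c_j$ lies in $\mathbb R^2\times0$ or in $0\times\mathbb R^2$.*

This is the linear complementarity problem on a box for a matrix that is diagonal plus rank at most four. Its solutions are the fixed points of $x_j\mapsto\rho(x_j+h_j)$, so one always exists.

Approximate solutions can be rounded. Suppose that each $j$ satisfies, up to an error $\lambda$, one of

$$(x_j=0,\ h_j\le0),\qquad(x_j=1,\ h_j\ge0),\qquad(0\le x_j\le1,\ h_j=0).\tag{5}$$

An infeasible rational linear system is violated by at least $2^{-\rm poly}$ at every point. For smaller $\lambda$, linear programming therefore yields an exact solution. In particular, the problem is in PPAD.

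A relay with $b_j=-1$ is a *ramp*, $x_j=\rho(\ell_j(V))$. We need a polynomial-time version of uniform approximation by ramps on a whole space. For the qualitative theory, see [14].

LEMMA 2. *Fix a continuous $\Psi:[0,1]^q\to\mathbb C$ and $\lambda>0$. Let $\psi_1,\dots,\psi_q:\mathbb R\to[0,1]$ be continuous, compactly supported and piecewise linear, given by their rational vertices. In polynomial time one can compute a linear combination of ramps of affine functions that is within $\lambda$ of $\Psi(\psi_1(y_1),\dots,\psi_q(y_q))$ on all of $\mathbb R^q$.*

*Proof.* By the Weierstrass theorem it suffices to treat a product of a fixed number of factors, again denoted by $q$.

Approximate a factor $\psi$ by $\sum_k\alpha_k\operatorname{sgn}(y-t_k)$, with polynomially many small jumps at distinct points and $\sum\alpha_k=0$. Replace $\operatorname{sgn}y$ by

$$\frac2\pi\Big(\arctan\frac ya-\arctan\frac yb\Big)=\frac1\pi\int_a^b\Big(\frac1{y/\tau+\mathrm i}-\frac1{-y/\tau+\mathrm i}\Big)\frac{d\tau}\tau .$$

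For $a=2^{-\rm poly}$, only the jump nearest to $y$ is noticeably affected by the first arctangent. For $b=2^{\rm poly}$, the second arctangents contribute uniformly little, because $\sum\alpha_k=0$. The integrand is Lipschitz in $\log\tau$, uniformly in $y$. A Riemann sum therefore approximates $\psi$ uniformly by a combination of polynomially many functions $(L(y)+\mathrm i)^{-1}$, with $L$ real affine and with polynomially bounded coefficients.

It remains to approximate a product of $q$ such functions to inverse polynomial accuracy. Feynman's formula states that

$$\prod_{j=1}^q(L_j+\mathrm i)^{-1}=\int\varphi\Big(\sum_j\tau_jL_j\Big)\,d\tau,\qquad\varphi(t)=(t+\mathrm i)^{-q},$$

where $d\tau$ is the uniform probability measure on the standard simplex. Since $\varphi'$ is integrable, the integrand is a superposition, of bounded mass, of indicators of half-spaces in $\tau$. A grid of mesh $1/J$ measures every half-space with error $O(1/J)$. Hence the grid average has error $O(1/J)$, uniformly in the $L_j$.

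Finally, $\varphi$ is uniformly within $O(1/J)$ of a combination of $O(J^2)$ ramps. Take $J$ polynomially large. □

Next we build a device that reads digits. In this section and the next, $\beta>0$ is a sufficiently small absolute rational constant, and the constants in $O(\cdot)$ are absolute and independent of $\beta$. Put $D=\{-1,0,1\}$ and $e=1+\mathrm i$. We identify $\mathbb C$ with $\mathbb R^2$ and apply $\operatorname{sat}$ componentwise.

Let a table $E:D\to\mathbb C$ with values $O(\beta)$ be given. Define $\alpha_0,\alpha_1,\gamma\in\mathbb C$, all of size $O(\beta)$, by

$$\alpha_0\pm\alpha_1=E(\pm1),\qquad\gamma+\alpha_0+\alpha_1\operatorname{Re}\gamma=E(0).$$

A *cell* has an input $\nu\in\mathbb C$ and a state $y\in[-1,1]^2$. Each component of $y$ equals the sign of the corresponding component of $\nu+y-\gamma$ whenever the latter is nonzero. The output is

$$\phi=y+\tfrac12\operatorname{sat}\nu+\alpha_0+\alpha_1\operatorname{Re}y .$$

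Thus a cell consists of two relays with $b_j=2$ and two ramps.

LEMMA 3. *Every state of a cell satisfies $|\phi|\le3$ and, for each $a\in D$, the following.*

*(i) $\langle\phi-ae,\nu\rangle\ge|\nu|/3-12$.*

*(ii) If $|\phi-ae|\le1/10$, then $|\nu|\le2$ and*

$$\phi-ae-E(a)=\begin{cases}\nu/2,&a=\pm1,\\-\nu/2-\alpha_1\operatorname{Re}\nu,&a=0.\end{cases}\tag{6}$$

*(iii) If $\nu=O(\beta)$, then $\phi$ is within $O(\beta)$ of $D+\mathrm iD$.*

*Proof.* Consider one component. It lies on one of the three branches

$$y=-1,\ \nu\le1+\gamma;\qquad y=\gamma-\nu;\qquad y=1,\ \nu\ge-1+\gamma .$$

This gives (iii).

Up to $O(\beta)$, the output on these branches lies in $[-\frac32,-\frac12]$, $[-\frac12,\frac12]$ and $[\frac12,\frac32]$, respectively. The hypothesis of (ii) therefore determines the branch and makes this component of $\nu$ smaller than $1$ in modulus. Substitution gives (6).

Finally, $(y+\frac12\operatorname{sat}\nu-a)\nu$ is at least $|\nu|/2$ if $|\nu|\ge2$, and at least $|\nu|/2-6$ otherwise. Adding the two components and the $O(\beta)$ terms gives (i). □

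When the conclusion of (ii) holds, we call the cell *locked* on $a$.

Let a circuit compute a function $m:D^n\to\{0,\dots,2n+1\}$. We can extend each $a\in D^n$ by digits $a_{n+1},\dots,a_M\in D$ such that

$$a_k=\sum_{j<k}\chi_{kj}(a_j)\quad(k>n),\qquad m(a)=\sum_j\chi_j(a_j),$$

with tables $\chi_{kj}=O(1)$ and $\chi_j=O(n)$. Indeed, suppose that two wires are $\{0,1\}$-valued functions of single digits. Their sum minus one is a new digit, and their NAND is a function of that digit. By padding, we arrange that $a_M=1$ and that $M$ is a multiple of $4$. Put

$$\theta=\beta^{M+2},\qquad\eta=\beta^{2M},\qquad\delta=\beta^{4M},\qquad[a]=\sum_{k\le n}\beta^ka_k .$$

Let $\kappa_k=1/e$ for $k\le n$, and $\kappa_k=1+3\mathrm i$ for $k>n$.

The *decoder* for $m$ has a signal $v\in\mathbb C$ and $M$ cells. Their inputs and tables are

$$\nu_j=\frac{\mathrm i^jv}{\kappa_j\delta^j},\qquad \beta^j\kappa_jE_j=-e\sum_{k>\max(j,n)}\beta^k\kappa_k\chi_{kj}-100\,\mathrm i\eta\chi_j .$$

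Note that $E_j=O(\beta)$. The output of the decoder is

$$\Phi=v+\sum_{k=1}^M\beta^k\kappa_k\phi_k=v+O(\beta).$$

By the choice of the tables, every $a\in D^n$ satisfies

$$\Phi-[a]+100\,\mathrm i\eta\,m(a)=v+\sum_{k=1}^M\beta^k\kappa_k\big(\phi_k-a_ke-E_k(a_k)\big).\tag{7}$$

The factors $\mathrm i^j$ are essential. The sign of the slope in (6) depends on the digit, and a negative slope could give the next cell spurious states. After a quarter turn, either sign acts on the next cell as a skew term, which disappears from an inner product.

LEMMA 4. *Consider any state of the decoder with $|\operatorname{Im}\Phi|\le\beta^{M+1}$, and put $\hat v=\beta^Mv/(2\delta^M)$.*

*(i) If $|\operatorname{Re}\Phi-[a]|\le\beta^{M+1}$, then*

$$\hat v=\Phi-[a]+100\,\mathrm i\eta\,m(a)+O(\delta).\tag{8}$$

*(ii) If $|\hat v|\le\beta^{M+1}$, then (8) holds for some $a\in D^n$.*

*Proof.* Suppose that each cell $k$ is locked on $a_k$. Then the last term of (7) equals $\hat v$. Since $|\nu_M|\le2$, the other terms on the right sum to $O(\delta)$, which gives (8). In both cases we prove locking by induction on $k$.

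(i) The left side of (7) is $O(\beta^{M+1})$, and the cells after $k$ contribute $O(\beta^{k+1})$. By (6), a locked cell $j<k$ contributes a term of size comparable to $(\beta/\delta)^j|v|$. Count $v$ as the term $j=0$. The term $k-1$ then dominates, and dividing (7) by $\beta^k\kappa_k$ gives

$$\mathrm i\lambda\nu_k\,(1+O(\beta))+\phi_k-a_ke=O(\beta),\qquad\lambda\in\mathbb R,\quad|\lambda|\le\delta/\beta .$$

As $\phi_k$ is bounded, so is $\lambda\nu_k$. Hence

$$\mathrm i\lambda\nu_k+\phi_k-a_ke=O(\beta).\tag{9}$$

Take the real inner product with $\nu_k$. The first term drops out, and Lemma 3(i) gives $\nu_k=O(1)$. Now (9) gives $\phi_k-a_ke=O(\beta)$, so the cell is locked.

(ii) Here $\nu_M=O(\beta)$, while $v$ and the other inputs are $O(\delta)$. Let $a$ be a string on whose digits the cells before $k$ are locked. The imaginary part of (7) gives

$$\operatorname{Im}\kappa_k(\phi_k-a_ke)=O(\beta).$$

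By Lemma 3(iii), $\phi_k$ is within $O(\beta)$ of some $\phi^\circ\in D+\mathrm iD$. The number $\operatorname{Im}\kappa_k(\phi^\circ-a_ke)$ lies in $\frac12\mathbb Z$, so it vanishes.

For $k>n$, write $\phi^\circ-a_ke=X+\mathrm iY$. Then $3X+Y=0$ with integers $|X|,|Y|\le2$, so $\phi^\circ=a_ke$. For $k\le n$ we get $\phi^\circ=a'e$ with $a'\in D$. We then replace $a_k$ by $a'$, which does not affect the earlier cells. In both cases Lemma 3(ii) locks cell $k$. □

**5. Hardness in Rank Four.** We first encode END-OF-LINE by a vector field in the plane. Routing the edges along horizontal and vertical lines goes back to Chen and Deng [5]. The field below is chosen so that two decoders can evaluate it.

Put $n=2l$, and regard the digit $0$ as a blank. By the standard two-register subdivision, replace each edge $X\to Y$ by the path

$$(X,0)\to\cdots\to(X,X)\to\cdots\to(0,X)\to\cdots\to(Y,X)\to\cdots\to(Y,0)$$

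in $D^n$, writing or erasing one digit at a time from left to right. An interior string determines its edge and its position on the path. The new graph therefore has successor and predecessor circuits of polynomial size, and its sources and sinks correspond to the original ones.

Let $a^0$ be the given source. Let $S(a)$ and $S'(a)$ be the successor and the predecessor of $a$, each defined to be $a$ when it does not exist.

On each of two axes, with coordinates $p$ and $p'$, take the *windows*

$$I_a^+=[a]+[0,\theta],\qquad I_a^-=[a]+[\theta,2\theta],\qquad a\in D^n .$$

On the first axis add $I_*=[1,1+\theta]$. The interiors of the windows on each axis are disjoint. Give $I_a^-$ the sign $\sigma=-1$ and all other windows the sign $\sigma=1$. Each window has a target on the other axis:

$$T(I_a^+)=I^+_{S(a)},\qquad T(I_a^-)=I_a^-,\qquad T(I_*)=I^+_{a^0},$$

$$T'(I_a^+)=I^+_{S'(a)}\ \ (a\ne a^0),\qquad T'(I_a^-)=I_a^-,\qquad T'(I^+_{a^0})=I_* .$$

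Call $I\times T(I)$ a *defect* if $T'(T(I))\ne I$, and call $T'(I)\times I$ a defect if $T(T'(I))\ne I$. In either case $I=I_a^+$, where $a$ is a sink or a source other than $a^0$.

Write $\angle_I(p)=\pi\rho((p-\min I)/\theta)$ and $A=\sum_I\sigma_I\angle_I(p)$, so that $A\in[0,\pi]$. If $p$ is interior to a window $I$, put $B=\angle_{T(I)}(p')$ and $\sigma=\sigma_I$. Otherwise $\sin A=0$, and these values are irrelevant. Let

$$f=\cos A+\mathrm i\sin A\cos B,\qquad g=\sin A\sin B .$$

Define $A',B',f',g'$ by exchanging the axes, and set

$$F=ff'+\mathrm i\sigma gg',\qquad H(p,p')=10\,(1+\mathrm i\operatorname{sat}p)\,F .$$

Since $|f|^2+g^2=|f'|^2+g'^2=1$, we have $|F|\le1$ and $|H|\le15$.

LEMMA 5. *If $|p+\mathrm ip'-H(p,p')|\le1/10$, then $(p,p')$ lies in a defect.*

*Proof.* Suppose that it does not. If $g=g'=0$, then $|F|=1$. Otherwise $p$ and $p'$ are interior to two windows that are each other's targets. For $\sigma=1$ we have $A'=B$ and $B'=A$. For $\sigma=-1$ we have $A'=\pi-B$ and $B'=\pi-A$. In both cases $g=g'$ and

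$$\sigma\operatorname{Im}(ff')=\cos^2A\sin B+\sin A\cos^2B\ge0 .$$

Hence $|F|^2\ge(1-g^2)^2+g^4\ge1/2$. So $|H|\ge7$ in every case.

Assume that $|p|\ge2$, and let $\varsigma=\operatorname{sgn}p$. Then $F=-\varsigma\cos A'+\mathrm i\sin A'$, so

$$\operatorname{Im}H-\varsigma\operatorname{Re}H=20\sin A'\ge0 .$$

It follows that $p'\ge|p|-1/5>1$, and therefore $A'=0$. But then $\operatorname{Re}H=-10\varsigma$, a contradiction.

Assume that $|p|<2$. Then $|p'|>6$ and $F=\cos A-\mathrm i\operatorname{sgn}(p')\sin A$, so $p'\operatorname{Im}F\le0$. However, $\operatorname{Im}F$ is a positive multiple of $\operatorname{Im}H-\operatorname{sat}(p)\operatorname{Re}H$, which is within $3$ of $p'$. This is again a contradiction. □

THEOREM 2. *Finding a solution of a relay network is PPAD-complete, even for split networks.*

*Proof.* Membership was shown after Definition 2.

List the numbers $0$, $\pm\beta^k$ $(1\le k\le n)$ and $1-[a^0]$ as $o_0,\dots,o_{2n+1}$. Every edge changes one digit by $\pm1$. Hence there are circuits $m,m'$ with

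$$\min T(I_a^+)=[a]+o_{m(a)},\qquad\min T'(I_a^+)=[a]+o_{m'(a)} .$$

Take decoders for $m$ and $m'$, with a common $M$ and with signals $v=t+\mathrm iz$ and $v'=t'+\mathrm iz'$. Put $p=\operatorname{Re}\Phi$ and $p'=\operatorname{Re}\Phi'$. Impose

$$\operatorname{Im}\Phi=\eta(p'-p),\qquad\operatorname{Im}\Phi'=\eta(p-p'),\tag{10}$$

$$t+\mathrm it'=\tilde H(v,v'),\tag{11}$$

where $\tilde H$ is a combination of ramps, constructed below, with $|\tilde H|\le16$ everywhere.

These equations define a split network. By (11), the pair $(t,t')$ is an affine function of the ramps in $\tilde H$. By (10), the pair $(z-\eta(t'-t),\,z'-\eta(t-t'))$ is an affine function of the relays in the cells. Up to a translation, these two pairs form $V$.

Every solution has $|p|,|p'|\le17$ and $z,z'=O(\beta)$. Under these bounds and (10), we show how to read $H(p,p')$ from the signals alone.

*Ordinary windows.* Choose piecewise linear functions $\psi_0,\psi_+,\psi_-$ with values in $[0,1]$. Let $\psi_0$ equal $1$ on $[-\theta,\theta]$ and vanish outside $[-2\theta,2\theta]$. For $|x|\le20$ and $0\le k\le2n+1$, let

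$$\psi_+(x+100k)=\rho((x-o_k)/\theta),\qquad\psi_-(x+100k)=\rho(x/\theta-1).$$

Put

$$C=\psi_0(\operatorname{Im}\hat v),\qquad A_+=\pi\rho(\operatorname{Re}\hat v/\theta),\qquad A_-=\pi\rho(\operatorname{Re}\hat v/\theta-1),$$

$$B_\pm=\pi\psi_\pm(\operatorname{Re}\hat v+\operatorname{Im}\hat v/\eta).$$

If $p\in I_a^+\cup I_a^-$, then Lemma 4(i) and (10) give $C=1$ and

$$\operatorname{Re}\hat v=p-[a]+O(\delta),\qquad\operatorname{Re}\hat v+\operatorname{Im}\hat v/\eta=p'-[a]+100\,m(a)+O(\delta/\eta).$$

Since $\delta/(\eta\theta)\le\beta$, the values $A_\pm$ and $B_\pm$ equal $\angle_{I_a^\pm}(p)$ and $\angle_{T(I_a^\pm)}(p')$ up to $O(\beta)$.

If $p$ lies in no such window, then either $C=0$, or $A_+$ and $A_-$ are within $O(\beta)$ of the same endpoint of $[0,\pi]$. This is clear unless $C\ne0$ and $0<\operatorname{Re}\hat v<2\theta$. In that case Lemma 4(ii) gives $\operatorname{Re}\hat v=p-[a]+O(\delta)$ for some $a$, and $p-[a]\notin[0,2\theta]$.

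*The window $I_*$.* If $t\ge1/2$, both components of every $\nu_k$ have modulus at least $2$ and fixed signs, because $z=O(\beta)$. So $\Phi-v$ is a known constant of size $O(\beta)$. By (10), $p$ and $p'$ are then known affine functions $\bar p(v)$ and $\bar p'(v)$. Put

$$A_*=\angle_{I_*}(\bar p(v)),\qquad B_*=\angle_{T(I_*)}(\bar p'(v)).$$

If $t<1/2$, both $p$ and $\bar p(v)$ are below $1$. Thus $A_*=\angle_{I_*}(p)$ in every case.

*The output.* Up to errors $O(\beta)$, we have shown that

$$A=C(A_+-A_-)+A_*,$$

$$\sin A\,\exp(\mathrm iB)=C\sum_\pm\sin A_\pm\exp(\mathrm iB_\pm)+\sin A_*\exp(\mathrm iB_*).$$

Reversing the sign of the term with index $-$ and taking the imaginary part gives $\sigma g$. The same formulas, without the starred terms, hold for the second decoder. Also $\operatorname{sat}p=\operatorname{sat}t+O(\beta)$.

Hence $H(p,p')$ is within $O(\beta)$ of a fixed Lipschitz function $\Psi$ of a fixed number of piecewise linear functions of linear forms in $(v,v')$. We may truncate $\Psi$ to modulus $15$. We may also make the piecewise linear functions compactly supported, without changing their values for $|v|,|v'|\le20$. Let $\tilde H$ be given by Lemma 2 with $\lambda=1/20$. The whole construction takes polynomial time.

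By (11), every solution satisfies

$$|p+\mathrm ip'-H(p,p')|\le1/20+O(\beta)\le1/10 .$$

By Lemma 5, $(p,p')$ lies in a defect. The digits of $p$ or $p'$ then give a solution of END-OF-LINE. □

**6. Main Hardness Theorem.** It remains to realize a split network with actual contact geometry.

DEFINITION 3. *An instance of the elastic grasp problem consists of a grasp with symmetric positive definite $K$ and elastic point-contact fingers, together with a rational $\varepsilon>0$ in binary. The task is to find rational $\xi,r_1,\dots,r_N$ such that, with $u_j$ given by (2),*

$$\Big|K\xi-w-\sum_jG_jr_j\Big|\le\varepsilon,\qquad|r_j-\Pi(r_j-u_j)|\le\varepsilon\quad\text{for all }j .$$

THEOREM 3. *For every fixed rational $\mu>0$, the elastic grasp problem is PPAD-complete. It remains so if $w=0$, $K$ is diagonal, and each $W_j$ is, in its contact frame, a positive multiple of a matrix in any fixed neighbourhood of $W_0$. It is solvable in polynomial time if all responses are convex, in particular if each $W_j$ is a positive multiple of $W_0$.*

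*Proof. Membership and the convex case.* Eliminating $\xi$ gives $u=Wr+u^0$ with $W$ positive definite. Let $\bar r=\Pi(r-u)$, taken contact by contact. Map $r$ to $\lambda\bar r$, where $\lambda\in(0,1]$ is maximal such that $\lambda\bar r$ lies in the cube $[-R,R]^{3N}$.

Suppose that $r=\lambda\bar r+y$ with $|y|\le1$. The pair $(\bar r,\ \bar r-r+u)$ obeys (1), so

$$\langle\bar r,\ (1-\lambda)\bar r+\lambda W\bar r+u^0+(W-I)y\rangle\le0 .$$

Hence $|\lambda\bar r|\le\|W^{-1}\|(|u^0|+\|W-I\|)$. If $R$ exceeds this bound, then $\lambda=1$. Approximate fixed points therefore solve the problem, and Brouwer's theorem gives an exact equilibrium of norm at most $2^{\rm poly}$. The residuals are Lipschitz, so the last assertion follows from Theorem 1 and Example 3.

*Construction.* Take a split network and write $V=(V_+,V_-)$. Relays with $c_j=0$ influence nothing and can be solved afterwards, so we omit them. Regard $V_\pm$, and the nonzero half of each $c_j$, as horizontal vectors in $\mathbb R^3$. Let $e_3$ be the vertical unit vector.

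Let $s>0$ be small and rational. From now on, the constants in $O(\cdot)$ are independent of $s$ and at most $2^{\rm poly}$ in the size of the network.

For a relay acting on $V_\pm$, choose horizontal vectors $X_j,Y_j$ such that, identically in $V$,

$$2\langle X_j,V_\pm\rangle+\langle Y_j,V_\pm-V_\mp\rangle=\ell_j(0)-\ell_j(V).\tag{12}$$

Every linear form in $V$ has such a representation. Give finger $j$ the contact point, normal and first tangent

$$P_j=\pm e_3+sY_j+O(s^2),\qquad n_j=\mp e_3+sX_j+O(s^2),\qquad\tau_j=c_j/|c_j|+O(s).$$

The error terms leave room to make the horizontal positions distinct and the orthonormal frames rational. Deforming the unit ball near its poles gives a smooth object, in general nonconvex, with these contact points and normals.

Choose rational $\gamma_j=|c_j|/\mu+O(s)$. In the contact frames, set

$$W_j=\gamma_j^{-1}\big(W_0-s^3b_j\operatorname{diag}(1,0,0)\big),\qquad u_j^0=(-s^3\ell_j(0),\,-\mu,\,0).$$

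Finally, let $w=0$, $\varepsilon=s^5$ and $K=s^{-2}\operatorname{diag}(1,1,s^{-2},1,1,1)$.

*Each finger acts as a relay.* Take any solution of this instance. Replace $r_j$ by $\Pi(r_j-u_j)$ and shift $u_j$ by the same amount. Then (1) holds exactly, while (2) and the wrench balance hold up to $O(s^5)$. From $\sum\langle r_j,u_j\rangle\le0$ and positive definiteness we obtain $r_j=O(1)$. Hence $\xi=O(s^2)$ and $d_3=O(s^4)$.

The pair $(r,u)=(r_j/\gamma_j,\,u_j)$ satisfies (3) with $\zeta=(\mu,0)+O(s^2)$ and

$$h=s^3\big(\ell_j(0)+b_jr_N\big)-\langle n_j,d+\omega\times P_j\rangle+O(s^5)=O(s^2).\tag{13}$$

If $r_N>0$, then $h=\mu\Delta\ge0$. Thus $\zeta'=\zeta+(\Delta,0)$ also equals $(\mu,0)+O(s^2)$, and $r_T$ is its projection onto the disc of radius $\mu r_N$. There are three cases.

1. If $r_N=0$, then $r=0$ and $h\le0$. Put $x_j=0$.
2. If $r_N>0$ and $\mu r_N\ge|\zeta'|$, then $r_T=\zeta'$, $h\ge0$ and $r_N=(r_1+\Delta)/\mu=1+O(s^2)$. Put $x_j=1$.
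3. If $0<\mu r_N<|\zeta'|$, then $r_T=\mu r_N\zeta'/|\zeta'|$. This vector makes an angle $O(s^2)$ with the first tangent, so $\Delta$ and $h$ are $O(s^4)$. Put $x_j=\min(r_N,1)$.

In all three cases $r=x_j(1,\mu,0)+O(s^2)$. In spatial coordinates this gives

$$r_j=x_j(c_j\mp\gamma_je_3)+O(s).$$

*The object carries the signals.* Let $V$ be the signal of the network at $x$. The wrench balance gives

$$(d_1,d_2)=s^2(V_++V_-)+O(s^3),\qquad\omega=s^2\,e_3\times(V_+-V_-)+O(s^3).$$

Using $d_3=O(s^4)$, we find

$$\begin{aligned}\langle n_j,d+\omega\times P_j\rangle&=s\langle X_j,d\pm\omega\times e_3\rangle\mp s\langle e_3,\omega\times Y_j\rangle+O(s^4)\\&=s^3\big(2\langle X_j,V_\pm\rangle+\langle Y_j,V_\pm-V_\mp\rangle\big)+O(s^4).\end{aligned}$$

By (12) and (13),

$$h=s^3\big(\ell_j(V)+b_jx_j+O(s)\big).$$

The three cases above are therefore the alternatives (5), up to $O(s)$. The numbers $x_j$ can be read, with error $O(s)$, from the normal forces of the given solution. For $s=2^{-\rm poly}$ small enough, linear programming yields an exact solution of the network. Hardness follows from Theorem 2. □

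Large numerical ranges are unavoidable in this result. Suppose that $1/\varepsilon$ and the norms of the data, of $K^{-1}$ and of the $W_j^{-1}$ are polynomial in $N$. Then a grid of inverse polynomial mesh contains a point with residuals below $\varepsilon/2$. A solution is found in polynomial time by enumerating $\xi$ and applying dynamic programming to the rounded partial sums of $\sum G_jr_j$. We leave open whether Theorem 2 holds with rank two or three.
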